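# Why Do Head and Prompt Tuning Recover Downstream Labels? A Short Proof for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Xie and Ma (2021) proved that head tuning and prompt tuning recover downstream labels exactly from a frozen masked language model, when text comes from a Hidden Markov Model (HMM) or a memory-augmented HMM. Their proofs treat each setting separately and use seventeen auxiliary statements. We derive all five of their recovery theorems from one lemma and two short computations. We show that 1) a soft prompt can add any event about the initial latent state to the observed context, so head and prompt tuning share a proof, 2) the heads need the output at each token only up to a positive factor, which removes all case analysis for null events, and 3) a single matrix supplies both the keys and the values of the attention head. The architectures and non-degeneracy conditions are the original ones, and the stationarity assumption is no longer needed.

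## 1 Introduction

A masked language model is trained to fill in missing tokens, yet a small classifier on its frozen outputs can solve tasks that played no part in training. Wei, Xie and Ma [1] gave a mathematical account of this. In their framework a latent variable model generates the text, the label is a linear threshold function of a latent posterior, and pretraining is exact.

Their main result is that the label can then be computed from the frozen model. For HMMs a linear head suffices [1, Theorem 3.3], and a soft prompt weakens the required rank condition [1, Theorem 3.6]. For memory-augmented HMMs an attention head suffices [1, Theorem 4.3]. A prompt again weakens the condition, with one memory cell or several [1, Theorems 4.6 and C.6]. This paper gives a short, self-contained proof of all five statements, based on three observations.

First, prompting can be analyzed on the original probability space. The proofs in [1] create a second token process with a fake first token, and then transfer supports and posteriors between the two processes (statements B.1, B.2, C.7, C.8, C.11, C.12 and C.14 there). We take the prompt to be a likelihood ratio that cancels the time shift. Its only effect is to intersect the context with an event $C$ of our choice (Lemma 3.4). Head tuning is then the case where $C$ is the sure event.

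Second, normalizing constants can be ignored. The attention score in [1] is a conditional probability that equals $1$ at useful positions, and inputs that the prompt makes impossible need their own analysis (Claim C.15, part of Lemma C.13, and a second case in the proof of Theorem C.6). Our score is minus the mass of the unwanted states. Its maximum is $0$, and attaining $0$ is unaffected by rescaling. We can therefore work with joint probabilities throughout, including those that vanish.

Third, the non-degeneracy condition directly defines one linear map, which gives both the key and the value. It replaces the state-by-state projections and left inverses of [1, Claims C.3 and C.10].

In summary, we prove 1) one lemma about prompts, 2) both HMM theorems by one computation, and 3) all three memory theorems by another. The argument also removes the stationarity assumption, which [1] remarks, without proof, is possible.

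### 1.1 Related works

The closest work is [1], and we know of no other proof of its theorems. The models and statements are due to its authors. So are three ideas that we keep: the prompt restricts the latent variables to task-relevant values, attention selects positions whose hidden state is certainly recoverable, and multiplying by a row of the emission matrix restores the masked token. Our contribution is the simpler argument.

Reading a posterior off a self-supervised predictor by linear inversion appears earlier in Lee et al. [2] and Tosh et al. [3], and later in Luo et al. [4]. These works do not analyze prompts or attention heads. Liu et al. [5] study masked prediction for HMMs, but ask whether it identifies the parameters.

Prompts are also treated as evidence about a latent variable by Xie et al. [6], and as a tilt of the latent prior by Baker et al. [7]. The likelihood ratio in Lemma 3.4 is the usual change of measure from importance sampling. The forward–backward identity checked in Appendix A is classical [8].

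## 2 Formulations and notations

Let $X=(X_1,\dots,X_t)$ be a random sequence over a finite vocabulary $\mathcal X$. The length $t$ is arbitrary, and none of the parameters we construct depends on it.

Both data distributions below have the following form. There is a time-homogeneous Markov chain $Y_0,Y_1,\dots$ on a finite set of latent states, and an *emission index* $Z_i$ that is a fixed function of $Y_i$. Given the whole chain, the tokens are independent, and the law of $X_i$ is the column $W_{:,Z_i}$ of an emission matrix $W$.

**Pretraining and downstream task.** At position $i$ the pretrained model returns $G_i(x)=P[X_i\mid X_{-i}=x_{-i}]$, the law of the $i$-th token given the others. A downstream task is a binary labeling $F^\star$ of the sequences of positive probability.

**Head and prompt tuning.** Head tuning fits a simple function of the outputs $G_i(x)$. Prompt tuning also places a trainable vector $u$ before the token embeddings, as defined in Section 3.1.

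**Notations.** For a random variable $V$ and an event $C$, the vector $P[V,C]$ has entries $\Pr(V=v,\,C)$. Commas between events denote intersection, and $\mathbb E[f;\,C]=\mathbb E[f\,\mathbb 1_C]$. We write $\odot$ for the entrywise product, $\mathbf 1$ for an all-ones vector, and $\delta_z$ for a standard basis vector. The relation $a\propto a'$ means $a=ra'$ for some $r>0$, which may depend on the input and the position. In particular $0\propto 0$.

For an event $C$ determined by $Y_0$, put
$$p_i\triangleq P[Z_i,\ C,\ X_{-i}=x_{-i}].$$
Conditioning on the chain gives
$$P[X_i,\ C,\ X_{-i}=x_{-i}]=\mathbb E\Big[W_{:,Z_i}\prod_{k\ne i}W_{x_k,Z_k};\ C\Big]=Wp_i. \tag{2.1}$$
Thus $G_i(x)\propto Wp_i$ when $C$ is the sure event.

## 3 Analysis for Hidden Markov Models

**Data distribution.** Here $Y_i=Z_i=H_i$ is a chain on $\mathcal H$ with initial law $\pi=P[H_0]$ and transition matrix $A$, where $A_{h',h}$ is the probability of moving from $h$ to $h'$.

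**Downstream tasks.** For a given $\mu\in\mathbb R^{\mathcal H}$, the label is
$$F^\star(x)=\mathbb 1\big(\mu^\top P[H_0\mid X=x]\ge0\big).$$

**Assumption 3.1 (Non-degeneracy).** $W$ has full column rank.

**Assumption 3.2 (Regularity).** All entries of $\pi$ and $A\pi$ are positive.

The regularity condition in [1] asks for positive $\pi$ and an ergodic chain. It implies Assumption 3.2, because every state of an ergodic chain has a predecessor.

Write $x'=(\varnothing,x_1,\dots,x_t)$, where $\varnothing$ is an arbitrary placeholder token.

**Theorem 3.3** ([1, Theorem 3.3]). *Under Assumptions 3.1 and 3.2, there is $b\in\mathbb R^{\mathcal X}$ such that every $x$ of positive probability satisfies*
$$F^\star(x)=\mathbb 1\big(b^\top G_1(x')\ge0\big).$$

Up to positive factors, both the output and the target posterior are linear in the likelihood vector $(\Pr(X=x\mid H_0=h))_h$. The proof, in Appendix B, chooses $b$ by matching coefficients.

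### 3.1 Weaker non-degeneracy via prompt tuning

The definitions and the lemma here apply to any model of Section 2. A token $x_i$ is embedded as the vector $e(x_i)$, indexed by latent states, whose entry at a state with emission index $z$ is $W_{x_i,z}$. Write $e(x)=(e(x_1),\dots,e(x_t))$.

In [1] the pretrained model is extended by message passing to arbitrary embeddings $v_1,\dots,v_n$ with entries in $[0,1]$. The extension satisfies
$$\overline G_i(v)\ \propto\ \mathbb E\Big[W_{:,Z_i}\prod_{k\ne i}v_k(Y_k)\Big], \tag{3.1}$$
where a nonzero output is normalized to sum to one. Appendix A checks this formula and proves the following lemma.

**Lemma 3.4.** *Suppose $\operatorname{supp}P[Y_0]\subseteq\operatorname{supp}P[Y_1]$. For every event $C$ determined by $Y_0$, there is a prompt $u$ with entries in $[0,1]$ such that, for all sequences $x$ and all $1\le i\le t$,*
$$\overline G_{i+1}(u,e(x))\ \propto\ Wp_i .$$

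The prompt is a multiple of $P[Y_0,C]/P[Y_1]$. By the lemma, prompted and unprompted outputs have the same form, so one proof can treat both.

**Assumption 3.5 (Relaxed non-degeneracy).** For some $\mathcal B\subseteq\mathcal H$, the set $\mathcal H^\star=\bigcup_{h\in\mathcal B}\operatorname{supp}(A_{:,h})$ contains $\operatorname{supp}(\mu)$ and indexes linearly independent columns of $W$.

**Theorem 3.6** ([1, Theorem 3.6]). *Under Assumptions 3.2 and 3.5, there are $u\in[0,1]^{\mathcal H}$ and $b\in\mathbb R^{\mathcal X}$ such that every $x$ of positive probability satisfies*
$$F^\star(x)=\mathbb 1\big(b^\top\overline G_2(u,e(x'))\ge0\big).$$

Appendix B proves this together with Theorem 3.3, using $C=\{H_0\in\mathcal B\}$.

## 4 Analysis for memory-augmented Hidden Markov Models

**Data distribution.** A memory $M=(M_1,\dots,M_N)\in\mathcal M^N$ is drawn once, from any law on this finite set, independently of the chain $H$. Each hidden state is a pair $H_i=(J_i,S_i)\in\mathcal H=[N]\times\mathcal S$, where $J_i$ selects the cell read at time $i$. In the terms of Section 2,
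$$Y_i=(M,H_i),\qquad Z_i=(M_{J_i},H_i)\in\mathcal M\times\mathcal H .$$

**Downstream tasks.** For a given cell $j^\star$ and $\mu\in\mathbb R^{\mathcal M}$, the label is
$$F^\star(x)=\mathbb 1\big(\mu^\top P[M_{j^\star}\mid X=x]\ge0\big).$$

### 4.1 Tuning an attention head

The head of [1] receives a model output $g$ and an embedding $v$ at each position $n$, and computes
$$\text{score}=q^\top(\Theta^{(K)}g+\beta_n),\qquad \text{value}=b^\top\big((\Theta^{(V)}g)\odot\phi(v)\big).$$
Its output $\operatorname{Attn}$ is the average value over the positions of maximum score. The parameters are $q,\beta_n\in\mathbb R^{|\mathcal H|+1}$, $b\in\mathbb R^{\mathcal M\times\mathcal H}$, and matrices $\Theta^{(K)},\Theta^{(V)}$ of matching sizes.

The entry $\phi(v)_z$ is the average of $v$ over the latent states with emission index $z$. So $\phi$ is the identity when $N=1$, and in general $\phi(e(x_i))=W_{x_i,:}^\top$. In [1, Theorem 4.3] the head's token embeddings may be chosen freely, and these rows are our choice.

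All the non-degeneracy conditions for this model in [1] are instances of one definition.

**Definition 4.1.** Given $\mathcal M^\star\subseteq\mathcal M$ and $\mathcal H^\star=\{j^\star\}\times\mathcal S^\star$ with $\mathcal S^\star\subseteq\mathcal S$, let
$$\mathcal Z^\star=\mathcal M^\star\times\mathcal H^\star,\qquad \mathcal Z^\circ=\{(m,j,s):(j,s)\notin\mathcal H^\star,\text{ and }m\in\mathcal M^\star\text{ if }j=j^\star\}.$$
Call $\mathcal H^\star$ *recoverable over* $\mathcal M^\star$ if the columns of $W$ indexed by $\mathcal Z^\star$ are linearly independent, and their span meets the span of the columns indexed by $\mathcal Z^\circ$ only in $0$.

**Assumption 4.2.** A set $\mathcal H^\star=\{j^\star\}\times\mathcal S^\star$ is recoverable over $\mathcal M$.

As in [1], the guarantees concern the inputs for which some hidden state is certainly in $\mathcal H^\star$:
$$\mathcal R=\big\{x:\ \Pr(X=x)>0,\text{ and }\Pr(H_i\notin\mathcal H^\star,\ X_{-i}=x_{-i})=0\text{ for some }i\big\}.$$

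**Theorem 4.3** ([1, Theorem 4.3]). *Under Assumption 4.2, there is an attention head such that every $x\in\mathcal R$ satisfies*
$$F^\star(x)=\mathbb 1\Big(\operatorname{Attn}\big((G_i(x),e(x_i))_{i=1}^t\big)\ge0\Big).$$

Recoverability gives a matrix $L$ that sends the columns in $\mathcal Z^\star$ to their basis vectors and kills those in $\mathcal Z^\circ$. The score of an output $g$ is $\mathbf 1^\top Lg-\mathbf 1^\top g$, which is minus the mass that $L$ discards. Where nothing is discarded, $Lg\propto p_i$, and the label can be read off. Appendix C has the details.

### 4.2 Guarantees for prompt tuning

With a prompt, only the values of cell $j^\star$ that the task uses need to be distinguished.

**Assumption 4.4.** A set $\mathcal H^\star=\{j^\star\}\times\mathcal S^\star$ is recoverable over $\operatorname{supp}(\mu)$.

For $N=1$ this is [1, Assumption 4.5]. For general $N$ it is [1, Assumption C.5], where the relation $\mathcal H^\star=\{j^\star\}\times\mathcal S^\star$ is implicit in the statement and used in the proof.

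**Theorem 4.5** ([1, Theorems 4.6 and C.6], without stationarity). *Under Assumptions 3.2 and 4.4, there are a prompt $u$ with entries in $[0,1]$ and an attention head such that, with $\widehat e(x)=(u,e(x))$, every $x\in\mathcal R$ satisfies*
$$F^\star(x)=\mathbb 1\Big(\operatorname{Attn}\big((\overline G_i(\widehat e(x)),\widehat e_i(x))_{i=1}^{t+1}\big)\ge0\Big).$$

Appendix C proves this together with Theorem 4.3, using $C=\{M_{j^\star}\in\operatorname{supp}(\mu)\}$. Restricting to $C$ loses nothing, since $\mu_{M_{j^\star}}$ vanishes outside it.

## 5 Conclusion

The recovery theorems of [1] follow from the fact that the output at each token, with or without our prompt, is a positive multiple of $W\,P[Z_i,C,X_{-i}=x_{-i}]$. The prompt chooses $C$, and the head inverts $W$ on the relevant columns.

The short proof also shows where the hypotheses enter. Theorem 4.3 never uses the Markov property, so it holds for any joint law of the memory and hidden states, with the same conditionally independent emissions. Like [1], we assume exact pretraining and hard attention.

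## A Formal abstraction for prompt tuning

We first check that (3.1) describes the model of [1]. That model computes forward and backward messages
$$\alpha_1=P[Y_1],\qquad \alpha_{i+1}=P[Y_{i+1}\mid Y_i]\,(\alpha_i\odot v_i),$$
$$\gamma_n=P[Y_n],\qquad \gamma_{i-1}=P[Y_{i-1}\mid Y_i]\,(\gamma_i\odot v_i),$$
where $P[U\mid V]$ is the matrix of conditional probabilities. It then forms $\tau_i=\alpha_i\odot\gamma_i/P[Y_i]$, with entry $0$ at states of probability zero.

By induction and the Markov property,
$$\alpha_i(y)=\mathbb E\Big[\prod_{k<i}v_k(Y_k);\ Y_i=y\Big],\qquad \gamma_i(y)=\mathbb E\Big[\prod_{k>i}v_k(Y_k);\ Y_i=y\Big].$$
Past and future are independent given $Y_i$, so $\tau_i(y)=\mathbb E[\prod_{k\ne i}v_k(Y_k);\,Y_i=y]$. The model sums $\tau_i$ over states with the same emission index, normalizes the result if it is nonzero, and multiplies by $W$. This is (3.1).

**Proof of Lemma 3.4.** Let $u=\kappa\,P[Y_0,C]/P[Y_1]$ entrywise, with $0/0=0$ and $\kappa>0$ small enough that $u\le\mathbf 1$. The support hypothesis makes this well defined.

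Let $f(y)$ be the expectation of $W_{:,Z_i}\prod_{k\ne i}W_{x_k,Z_k}$ for the chain started at $Y_0=y$. Condition on $Y_1$ in (3.1). Time-homogeneity and then (2.1) give
$$\overline G_{i+1}(u,e(x))\ \propto\ \sum_y u(y)\Pr(Y_1=y)\,f(y)=\kappa\sum_y\Pr(Y_0=y,\,C)\,f(y)=\kappa\,Wp_i.\qquad\blacksquare$$

## B Proofs for Section 3

**Proof of Theorems 3.3 and 3.6.** The hypotheses of Theorem 3.3 give Assumption 3.5 with $\mathcal B=\mathcal H^\star=\mathcal H$. For both theorems let $C=\{H_0\in\mathcal B\}$, and define
$$\rho=P[H_1,C],\qquad \ell_h=\Pr(X=x\mid H_0=h).$$
Since $\pi$ is positive, $\operatorname{supp}(\rho)=\mathcal H^\star$.

For Theorem 3.3, $C$ is sure and we put $g=G_1(x')$, whose conditioning event has probability $\rho^\top\ell>0$. For Theorem 3.6, take $u$ from Lemma 3.4 and put $g=\overline G_2(u,e(x'))$. By (2.1) or the lemma, followed by the Markov property,
$$g\ \propto\ W\,P[H_1,\ C,\ (X_2,\dots,X_{t+1})=x]=W(\rho\odot\ell).$$
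The columns indexed by $\mathcal H^\star$ are independent, so there is a vector $b$, not depending on $x$, with $b^\top W_{:,h}=\mu_h\pi_h/\rho_h$ for all $h\in\mathcal H^\star$. As $\operatorname{supp}(\mu)\subseteq\mathcal H^\star$,
$$b^\top g\ \propto\ \sum_{h\in\mathcal H^\star}\mu_h\pi_h\ell_h=\mu^\top P[H_0,\ X=x]\ \propto\ \mu^\top P[H_0\mid X=x].\qquad\blacksquare$$

## C Proofs for Section 4

**Proof of Theorems 4.3 and 4.5.** Let $\mathcal M^\star$ be $\mathcal M$ or $\operatorname{supp}(\mu)$, respectively, and let $C=\{M_{j^\star}\in\mathcal M^\star\}$. On $C$, the index $Z_i$ lies in $\mathcal Z^\star$ if $H_i\in\mathcal H^\star$, and in $\mathcal Z^\circ$ otherwise.

For Theorem 4.3, $C$ is sure. For Theorem 4.5, take $u$ from Lemma 3.4, which applies because $P[Y_0]=P[M]\otimes\pi$ and $P[Y_1]=P[M]\otimes A\pi$ have the same support. In both cases the model output at the token $x_i$ is $r_iWp_i$ for some $r_i>0$.

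*The head.* By recoverability there is a matrix $L$ with
$$LW_{:,z}=\delta_z\quad(z\in\mathcal Z^\star),\qquad LW_{:,z}=0\quad(z\in\mathcal Z^\circ).$$
Indeed, the two spans form a direct sum, and the first family of columns is a basis of its span. Put $\theta=L^\top\mathbf 1-\mathbf 1$. The columns of $W$ sum to one, so $\theta^\top W_{:,z}$ equals $0$ on $\mathcal Z^\star$ and $-1$ on $\mathcal Z^\circ$. Take any unit vector $q$, and set
$$\Theta^{(K)}=q\theta^\top,\qquad \Theta^{(V)}=L,\qquad b_{(m,h)}=\mu_m .$$
The position embeddings are zero, except that the prompt, if present, has $\beta_1=-(1+\|\theta\|_\infty)\,q$.

*The scores.* The token $x_i$ has score
$$r_i\,\theta^\top Wp_i=-r_i\Pr(H_i\notin\mathcal H^\star,\ C,\ X_{-i}=x_{-i})\le0 .$$
For $x\in\mathcal R$ this is zero for at least one $i$. The prompt has score at most $-1$, since every model output has $\ell_1$-norm at most one. Hence the head attends only to tokens of score zero.

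*The values.* At such a token, $H_i\in\mathcal H^\star$ almost surely on $C\cap\{X_{-i}=x_{-i}\}$. So $p_i$ is supported on $\mathcal Z^\star$, which gives $LWp_i=p_i$. The value is therefore
$$\begin{aligned}
r_i\sum_z b_z\,p_i(z)\,W_{x_i,z}
&=r_i\,\mathbb E[\mu_{M_{J_i}};\ C,\ X=x] &&\text{(conditional independence of the tokens)}\\
&=r_i\,\mathbb E[\mu_{M_{j^\star}};\ C,\ X=x] &&\text{($J_i=j^\star$ almost surely on this event)}\\
&=r_i\,\mu^\top P[M_{j^\star},\ X=x] &&\text{($\mu_{M_{j^\star}}=0$ outside $C$).}
\end{aligned}$$
Since $\Pr(X=x)>0$, every attended value is a positive multiple of $\mu^\top P[M_{j^\star}\mid X=x]$, and so is their average. $\blacksquare$
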